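\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NTM}{\mathrm{NTM}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NE}{\widehat{\phi}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Finite-Agent Games on Large Graphs:\\ Sharp Expressivity of Graph-Based Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
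We determine how many hidden coordinates per vertex the Non-Trainable Modification (NTM) architecture needs to approximate Nash equilibria of games on graphs. For states in $\R^n$, actions in $\R^m$ and $\rho$-contractive best responses, Hu, Long and Zhou obtained the error $\rho^{K-1}$ at depth $K$ with hidden dimension $n+m$. This leaves out the one-dimensional NTM used in computations. We obtain the same error at the same depth with hidden dimension $\max\{n,m\}$, on compact sets that exhaust the state space, and hence in mean square for every state distribution. Both the dimension and the rate are optimal. The exhaustion cannot be avoided: below dimension $n+m$, the worst-case uniform error is at least $\rho$ at every depth.

We also characterize the mean-square expressivity class of NTM at each depth. On large graphs of bounded degree, we show that dimension $\max\{n,m\}$ gives uniform approximation at a polynomial rate, and that one channel suffices for mean-square approximation at a depth independent of the number of players.
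\end{abstract}

\section{Introduction}

In a game on a graph, each player reacts to its neighbors, yet its equilibrium strategy may depend on the state of the whole population. Neural networks whose connections follow the graph are natural approximators of such strategies. Their size is governed by the depth $K$, the channel width $M$, and the hidden dimension $d$, which is the number of real values that a vertex carries from one layer to the next.

Hu, Long and Zhou \cite{HLZ} introduced one such architecture, the \textbf{Non-Trainable Modification (NTM)}. Their main theorem concerns static games with states in $\R^n$, actions in $\R^m$ and contractive best responses. It shows that the error decays geometrically in $K$ when $d=n+m$ and $M\ge2$. Their experiments, however, use $d=n=m=1$, and sometimes $M=1$. They report that the theorem appears to remain valid there in practice, and they leave open the characterization of the expressivity class of NTM. This paper determines in what sense the theorem extends to these cases, and solves the characterization problem for mean-square approximation.

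\head{Related Literature.}
The closest result is that of \cite{HLZ}, recalled in Section~\ref{sec:existing}. We know of no later improvement of it. Nowrouzi et al.\ \cite{BRAID} study networks built from best-response dynamics numerically. Neuman and Tuschmann \cite{NT} and Cirant and Redaelli \cite{CR} quantify the weak influence of distant players in stochastic games. These locality results do not restrict the memory of a vertex.

For networks with no graph constraint, width $n+m$ suffices for uniform approximation of maps from $\R^n$ to $\R^m$ on compact sets \cite{HS}. Integral norms can require less width than the uniform norm \cite{PYLS}, and $\max\{n,m\}$ is the threshold in integral norms for several architectures \cite{Cai,ZZY}. In these results the depth grows freely, whereas here it is prescribed. For message-passing networks, one-dimensional features suffice to simulate the Weisfeiler--Leman test on finite label sets \cite{BKR}. The depth--width lower bounds of Loukas \cite{Loukas} count bits, and so do not apply to exact real states.

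Our main lower bound is a continuous counterpart of the hardness of set disjointness in the number-on-the-forehead model of communication \cite{CFL,LS}. Lower bounds for smooth two-party protocols go back to Abelson \cite{Abelson}. See also \cite{Ullrich} for a Borsuk--Ulam theorem for adaptive measurements.

\head{Main Contributions.}
\begin{enumerate}[(i)]
\item \textbf{The optimal rate with minimal hidden dimension.}
We lower the hidden dimension from $n+m$ to $\max\{n,m\}$ with no loss of depth, outside a set of states of arbitrarily small probability (Theorem~\ref{thm:main}). We also identify all functions that NTM can approximate in mean square at a given depth (Theorem~\ref{thm:class}).
\item \textbf{The exact threshold for uniform approximation.}
For every $d<n+m$ and every depth, we construct a contractive game on a tree for which the uniform error is at least $\rho$ (Theorem~\ref{thm:lower}). This holds for all channel widths and all continuous activations, and leads to the exact worst-case errors \eqref{eqn:minimax}.
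\item \textbf{Guarantees on large sparse graphs.}
Under a degree bound, dimension $\max\{n,m\}$ gives a uniform error that is polynomially small in the depth and the number of players (Theorem~\ref{thm:sparse}). The channel width in (i) can be reduced to two, and on large graphs to one, at an explicit cost in depth (Theorem~\ref{thm:channel}).
\end{enumerate}

\head{Organization of the paper.}
Section~\ref{sec:games} presents the games, the architecture and the known bound. Section~\ref{sec:results} states our results, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in Appendix~\ref{app:proofs}.

\head{Common notations.}
We write $[N]=\{1,\dots,N\}$ and $I=[-1,1]$. The maximum norm is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, the first basis vector is $e_1$, and $\odot$ is the entrywise product. Vectors are padded with zeros when stored in a larger space. The dimensions $n,m$ are called $d_{\mathrm{in}},d_{\mathrm{out}}$ in \cite{HLZ}.

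\section{Static Games on Graphs}\label{sec:games}

Let $G$ be a simple connected undirected graph on $[N]$, with $N\ge2$. We denote by $\mathcal N(p)$ the set of neighbors of $p$, and by $B_R(p)$ the set of vertices at distance at most $R$ from $p$. For $S\subset[N]$, put $x^S=(x^p)_{p\in S}$.

\subsection{The Game Setup}

Player $p$ has a state $x^p$ in a compact set $\X\subset\R^n$ and an action $a^p$ in a compact set $\A\subset\R^m$. Its cost has a unique minimizer $A_p(x^{B_1(p)},a^{\mathcal N(p)})\in\A$, the best response. Every map of this form is the best response for the cost $|a^p-A_p|^2$, so we specify a game by $A=(A_1,\dots,A_N)$.

\begin{assu}\label{assu:game}
The map $A$ is continuous, and for some $\rho\in(0,1)$,
\[
\|A(x,a)-A(x,a')\|\le\rho\|a-a'\|,\qquad \forall x\in\X^N,\ a,a'\in\A^N.
\]
\end{assu}

The Nash equilibrium is then the unique solution of $\NE(x)=A(x,\NE(x))$. Since $\A$ need not contain $0$, we extend each coordinate of $A_p$ to all real action vectors $a$ of the neighbors by the formula $\min_{a'}\{A_p(x,a')+\rho\|a-a'\|\}$, where $a'$ ranges over $\A^{\mathcal N(p)}$. This preserves continuity, locality and the constant $\rho$. The iterates $\varphi^{(0)}=0$ and $\varphi^{(R+1)}(x)=A(x,\varphi^{(R)}(x))$ satisfy
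\begin{equation}\label{eqn:picard}
\|\varphi^{(R)}(x)-\NE(x)\|\le\rho^R\|\NE(x)\|,
\end{equation}
and $\varphi^{(R)}_i$ is a continuous function of $x^{B_R(i)}$.

\subsection{The NTM Architecture}

Throughout, the activation $\sigma$ is continuous and not a polynomial.

\begin{defn}[NTM \cite{HLZ}]
An NTM for player $i$ with depth $K\ge2$, hidden dimension $d$ and $M$ channels is a map $\phi:\X^N\to\R^m$ computed through hidden states $z_p^{(k)}\in\R^d$ by
\begin{align}
z_p^{(1)}&=W_{\mathrm{in},p}\,x^p+b_{\mathrm{in},p},\notag\\
z_p^{(k+1)}&=\sum_{r=1}^M g^{(k)}_{pr}\odot\sigma\Big(\sum_{q\in B_1(p)}W^{(k)}_{pr,q}z_q^{(k)}+h^{(k)}_{pr}\Big)+b_p^{(k)},\qquad k\in[K-1],\label{eqn:layer}\\
\phi(x)&=\sum_{q\in B_1(i)}W_{\mathrm{out},q}\,z_q^{(K)}+b_{\mathrm{out}}.\notag
\end{align}
Here $W^{(k)}_{pr,q}\in\R^{d\times d}$, and the other parameters have matching shapes. We denote the set of these maps by $\NTM_i(K,d,M)$, and its union over $M$ by $\NTM_i(K,d)$. The \emph{1D NTM} is the case $d=n=m=1$.
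\end{defn}

A \emph{local scheme} is defined in the same way, except that the right side of \eqref{eqn:layer} may be any continuous function of $(z_q^{(k)})_{q\in B_1(p)}$, depending on $p$ and $k$. Our lower bounds hold for this larger class.

\subsection{Existing Work: The Approximation Bound of \cite{HLZ}}\label{sec:existing}

We call a game \emph{$(M_0,\delta)$-shallow} if each coordinate of each $A_p$ is uniformly within $\delta$ of a linear combination of $M_0$ ReLU neurons.

\begin{thm}[{\cite[Section~3.2]{HLZ}}]\label{thm:old}
Let the game be $(M,\delta)$-shallow with $M\ge2$, and let Assumption~\ref{assu:game} hold. If $\sigma=\mathrm{ReLU}$ and $d=n+m$, then some $\phi\in\NTM_i(K,d,M)$ satisfies
\[
\|\phi(x)-\NE_i(x)\|\le\frac{\delta}{1-\rho}+\rho^{K-1}\|\NE(x)\|,\qquad\forall x\in\X^N.
\]
\end{thm}

The proof keeps the state and the current iterate side by side at each vertex, which accounts for the value $n+m$. This leads to our question:
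\begin{center}
\textbf{Must a vertex have room for a state and an action at the same time?}
\end{center}

\section{Sharp Expressivity of the Architecture}\label{sec:results}

\subsection{Equilibrium Approximation with Minimal Hidden Dimension}

An \emph{exhaustion} is an increasing sequence of compact sets $Y_j$ whose union is all of $\X^N$. Thus $\mu(Y_j)\to1$ for every Borel probability measure $\mu$ on $\X^N$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{assu:game} hold, and let $d\ge\max\{n,m\}$. For every $i\in[N]$, $K\ge2$ and $\eps>0$, there are an exhaustion $(Y_j)$ and uniformly bounded networks $\phi_j\in\NTM_i(K,d)$ such that
\begin{equation}\label{eqn:main}
\|\phi_j(x)-\NE_i(x)\|\le\eps+\rho^{K-1}\|\NE(x)\|,\qquad\forall x\in Y_j.
\end{equation}
Consequently, for every Borel probability measure $\mu$ on $\X^N$ and $1\le s<\infty$,
\begin{equation}\label{eqn:mainLs}
\inf_{\phi\in\NTM_i(K,d)}\|\phi-\NE_i\|_{L^s(\mu)}\le\rho^{K-1}\|\NE\|_{L^s(\mu)}.
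\end{equation}
If $d\ge n+m$, one can take $Y_1=\X^N$.
\end{thm}

The last assertion is the regime of Theorem~\ref{thm:old}. The others cover the 1D NTM and the mean-square loss on which it is evaluated. The channel width is not controlled here, and we return to it in Theorem~\ref{thm:channel}.

Theorem~\ref{thm:main} follows from a description of the whole expressivity class. Define
\[
\mathcal S_i(K):=\Big\{x\mapsto\sum_{q\in B_1(i)}F_q\big(x^{B_{K-1}(q)}\big):\ \text{each $F_q$ is continuous with values in $\R^m$}\Big\}.
\]

\begin{thm}\label{thm:class}
Let $K\ge2$ and $d\ge\max\{n,m\}$. Then $\NTM_i(K,d)\subset\mathcal S_i(K)$. Conversely, for $F\in\mathcal S_i(K)$ and $\eps>0$, there are an exhaustion $(Y_j)$ and uniformly bounded $\phi_j\in\NTM_i(K,d)$ with $\|\phi_j-F\|\le\eps$ on $Y_j$. Hence the two classes have the same closure in $L^s(\mu)$, for every Borel probability measure $\mu$ and $1\le s<\infty$.
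\end{thm}

Both theorems are proved in Appendix~\ref{app:upper}.

\begin{rem}[Beyond contractive games]
Theorem~\ref{thm:class} makes no assumption on a game. For any measurable equilibrium, the best $L^s(\mu)$ error at depth $K$ is its distance to $\mathcal S_i(K)$, and raising $d$ above $\max\{n,m\}$ does not reduce it. This distance is zero once $B_{K-1}(i)=[N]$. For example, the 1D NTM of depth $3$ is dense in $L^2(\mu)$ on stars and complete bipartite graphs. The large errors reported on these graphs for the nonlinear mixture benchmark of \cite{HLZ} must therefore come from the small channel width or from training.
\end{rem}

\subsection{Lower Bounds and the Exact Worst-Case Error}

In this subsection $\X=I^n$, $\A=I^m$, and $\rho\in(0,1)$ is fixed. In particular $\|\NE\|\le1$. The next theorem shows that the exhaustion in \eqref{eqn:main} cannot be removed for any $d<n+m$ and $K\ge3$.

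\begin{thm}\label{thm:lower}
Let $d<n+m$ and $K\ge2$. There is a tree of height two with root $i$ and at most $7md^2K^42^K$ vertices, and a game on it satisfying Assumption~\ref{assu:game}, such that every local scheme $\phi$ of depth $K$ and hidden dimension $d$ obeys
\[
\max_{x\in\X^N}\|\phi(x)-\NE_i(x)\|\ge\rho.
\]
If the right side is replaced by any smaller number, the game can be taken $(M_0,0)$-shallow for some $M_0$.
\end{thm}

Thus the uniform statement of Theorem~\ref{thm:old} is false for the 1D NTM, even with $\delta=0$. A dimension count does not prove this. Each neighbor of the root can reveal everything it knows over a few layers, and can adapt what it reveals to messages from the root. The obstruction is that the root never sees all the data at once and retains little between layers. The proof is in Appendix~\ref{app:lower}.

The rate and the dimension in Theorem~\ref{thm:main} are also optimal. The following is proved in Appendix~\ref{app:prop}.

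\begin{prop}\label{prop:sharp}
Let $K\ge2$. In each case below there is a game satisfying Assumption~\ref{assu:game} for which the conclusion holds for every local scheme of depth $K$ and hidden dimension $d$.
\begin{enumerate}[(i)]
\item For any $d$, the mean error over a fixed set of four states is at least $\rho^{K-1}$.
\item If $d<m$, the maximal error over a fixed finite set of states is at least $\rho^{K-2}$.
\item If $d<n$, the mean error under the uniform distribution is at least a constant $c_n>0$ that depends only on $n$.
\end{enumerate}
\end{prop}

Let $\mathcal E_\infty(K,d)$ be the best uniform error of $\NTM_i(K,d)$, in the worst case over graphs, players and games satisfying Assumption~\ref{assu:game}. Define $\mathcal E_2(K,d)$ likewise for the $L^2(\mu)$ error, with the worst case taken over $\mu$ as well. For $d\ge\max\{n,m\}$ and $K\ge2$, the results above give
\begin{equation}\label{eqn:minimax}
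\mathcal E_2(K,d)=\rho^{K-1},\qquad
\mathcal E_\infty(K,d)=
\begin{cases}
\rho^{K-1}&\text{if } d\ge n+m,\\
\rho&\text{if } d<n+m.
\end{cases}
\end{equation}
The upper bound $\rho$ comes from computing $\varphi^{(1)}_i$ in one layer and then copying it.

\subsection{Uniform Error and Channel Width on Sparse Graphs}

\head{Uniform error.}
The trees in Theorem~\ref{thm:lower} have a vertex of large degree. On a large graph of bounded degree, some vertex is too far from $i$ to matter, and its memory is enough to restore uniform approximation.

\begin{thm}\label{thm:sparse}
Let $d\ge\max\{n,m\}$.
\begin{enumerate}[(i)]
\item Let $R\ge1$ and $K\ge20nR|B_R(i)|$. If $B_R(i)\ne[N]$ or $d\ge n+m$, then every continuous $\R^m$-valued function of $x^{B_R(i)}$ is a uniform limit of elements of $\NTM_i(K,d)$.
\item Let Assumption~\ref{assu:game} hold, let all degrees be at most $\Delta\ge2$, and put $\gamma=\log(1/\rho)/\log\Delta$. There is $C=C(n,\rho,\Delta)$ such that for all $K\ge2$,
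\[
\inf_{\phi\in\NTM_i(K,d)}\ \max_x\|\phi(x)-\NE_i(x)\|\le C\big(K^{-\gamma/2}+N^{-\gamma}\big)\max_x\|\NE(x)\|.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:sparse}. Part (i) also adds to Theorem~\ref{thm:old} at $d=n+m$. At the fixed depth $20nN\operatorname{diam}(G)$, every continuous equilibrium is uniformly approximable to any accuracy, with no contraction assumption and no term $\rho^{K-1}$.

\head{Channel width.}
Let $\varpi(t)$ be the supremum of $\|A(x,a)-A(x',a)\|$ over $a\in\A^N$ and $\|x-x'\|\le t$.

\begin{thm}\label{thm:channel}
Let $\sigma=\mathrm{ReLU}$, $\X=[0,1]^n$, $\A=[0,1]^m$ and $d=\max\{n,m\}$. Suppose that $N\ge5$, that all degrees are at most $\Delta$, and that the game is $(M_0,\delta)$-shallow and satisfies Assumption~\ref{assu:game}. There is $C=C(n,m,\Delta)$ with the following property. For integers $R,b\ge1$ and $K\ge CM_0Rb$, there are $\A$-valued networks $\phi_j\in\NTM_i(K,d,2)$ such that, for every $x\in\X^N$ and all $j\ge j_0(x)$,
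\begin{equation}\label{eqn:channel}
\|\phi_j(x)-\NE_i(x)\|\le\frac{\delta+2^{-b}+\varpi(2^{-b})}{1-\rho}+\rho^R\|\NE(x)\|.
\end{equation}
If $B_R(i)\ne[N]$, the networks can be taken in $\NTM_i(K,d,1)$.
\end{thm}

The proof is in Appendix~\ref{app:channel}. For Lipschitz best responses, bounded convergence gives an $L^2(\mu)$ error of $\delta/(1-\rho)+\eps$ at depth $O(M_0\log^2(1/\eps))$. The implied constant depends on neither $N$ nor $\mu$.

\section{Conclusion and Future Studies}\label{sec:conclusion}

We have shown that NTM has two thresholds for equilibrium approximation. Hidden dimension $\max\{n,m\}$ is the least that attains the rate $\rho^{K-1}$ along an exhaustion of the state space. Hidden dimension $n+m$ is the least that gives uniform convergence at any rate independent of the graph and the game. The 1D NTM meets the first threshold and misses the second.

Some questions remain. We do not know whether the polynomial rate in Theorem~\ref{thm:sparse} is optimal, or whether the 1D NTM becomes uniformly dense on every fixed graph as $K\to\infty$. We have characterized the closure of NTM in $L^s(\mu)$, but not its uniform closure. Finally, our constructions use large weights and high precision, and they do not address which parameters are found by training.

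\appendix
\section{Proofs of Theorems and Propositions}\label{app:proofs}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:class}}\label{app:upper}

\begin{lem}\label{lem:scheme}
Every local scheme is a uniform limit on $\X^N$ of NTMs with the same depth and hidden dimension.
\end{lem}

\begin{proof}
Each coordinate of \eqref{eqn:layer} is an arbitrary one-hidden-layer network with $M$ neurons and its own parameters. As $M$ varies, these networks are dense in the continuous functions for locally uniform convergence \cite{LLPS}. Approximate every update in this way, and use that composition preserves locally uniform convergence of continuous maps.
\end{proof}

The next proof combines the quantization idea of \cite{PYLS} with the gathering of neighborhoods used in distributed algorithms (cf.\ \cite{Loukas}).

\begin{proof}[Proof of Theorem~\ref{thm:class}]
By induction, $z_q^{(k)}$ is a continuous function of $x^{B_{k-1}(q)}$. This gives the inclusion. For the converse, fix $F=\sum_qF_q$ and $\eps>0$.

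\head{Step 1: The exhaustion.}
Choose $h>0$ such that $\|F(x)-F(x')\|\le\eps/2$ whenever $\|x-x'\|\le h$. Partition $\X$ by the cubes $h(\nu+[0,1)^n)$, $\nu\in\mathbb Z^n$, and let $\pi:\X\to\X$ send each nonempty cell to one of its points. The range of $\pi$ is finite. Put
\[
\X_j:=\X\cap\bigcup_{\nu\in\mathbb Z^n}h\big(\nu+[0,1-2^{-j}]^n\big),\qquad Y_j:=\X_j^N.
\]
The $Y_j$ form an exhaustion, and $\pi$ is locally constant on each $\X_j$.

\head{Step 2: The local scheme.}
We prescribe the hidden states for $x\in Y_j$. Let $z_p^{(1)}=x^p$. For $2\le k\le K-1$, let $z_p^{(k)}$ be the index of $(\pi x^v)_{v\in B_{k-1}(p)}$ in a fixed enumeration of its possible values. Finally, let
\[
z_q^{(K)}=F_q\big((\pi x^v)_{v\in B_{K-1}(q)}\big),\qquad q\in B_1(i),
\]
and let $z_q^{(K)}=0$ for all other $q$. These states need $n$, $1$ and $m$ coordinates, respectively.

The first update is a continuous function on a compact set. Since $B_k(p)=\bigcup_{q\in B_1(p)}B_{k-1}(q)$, each later update is a well-defined function of the neighboring hidden states, which range over a finite set. By Tietze's theorem, all updates extend continuously to the whole space with the same bounds. Summing the final states over $B_1(i)$ gives a local scheme that equals $F(\pi x^1,\dots,\pi x^N)$ on $Y_j$ and is bounded everywhere by $\sum_q\max\|F_q\|$.

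Lemma~\ref{lem:scheme} gives $\phi_j$ within $\eps/2$ of this scheme. Since $\mu(Y_j)\to1$, we also get $\limsup_j\|\phi_j-F\|_{L^s(\mu)}\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The iterate $\varphi_i^{(K-1)}$ belongs to $\mathcal S_i(K)$. Theorem~\ref{thm:class} and \eqref{eqn:picard} give \eqref{eqn:main} and \eqref{eqn:mainLs}. If $d\ge n+m$, apply Lemma~\ref{lem:scheme} to the scheme $z_p^{(k)}=(x^p,\varphi_p^{(k-1)}(x))$ of \cite{HLZ}, with its updates extended by Tietze's theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use two classical facts from dimension theory.
\begin{enumerate}
\item[(D1)] Every open cover of a compact metric space of covering dimension at most $r$ is refined by a finite open cover $\mathcal U_0\cup\dots\cup\mathcal U_r$ in which each $\mathcal U_j$ consists of pairwise disjoint sets \cite{Ostrand}.
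\item[(D2)] If every point of $I^s$ lies in at most $s$ members of a finite open cover, then some member meets two opposite faces (Lebesgue's covering theorem \cite[Chapter~IV]{HW}).
\end{enumerate}
In (D1), shrinking the cover and applying Urysohn's lemma gives continuous \emph{cutoffs} $\lambda_j,\kappa_j$ with values in $[0,1]$ and supports in $\bigcup\mathcal U_j$, such that $\max_j\lambda_j\equiv1$ and $\kappa_j=1$ on the support of $\lambda_j$.

For $u=(u_0,\dots,u_r)$ and $u'=(u'_0,\dots,u'_r)$ in $(I^s)^{r+1}$, define
\[
g(u,u'):=\max_{0\le j\le r}\ \max_{l\in[s]}\ \min\{u_{j,l},u'_{j,l}\}.
\]
The first lemma moves $g$ from $-1$ to $1$ while given lower-dimensional views of the $u_j$ barely change. The parameter $\tau$ will stand for the messages sent by the root.

\begin{lem}\label{lem:hide}
Let $d<s$, let $T\subset\R^r$ be a compact cube, and let $\psi_0,\dots,\psi_r:I^s\times T\to\R^d$ be continuous. For every $\eta>0$ there are continuous maps $u_j:I\times T\to I^s$ and $u'_j:T\to I^s$ such that, for all $j$, $v\in I$ and $\tau\in T$,
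\[
g\big(u(\pm1,\tau),u'(\tau)\big)=\pm1,\qquad
\big\|\psi_j(u_j(v,\tau),\tau)-\psi_j(u_j(0,\tau),\tau)\big\|\le3\eta.
\]
\end{lem}

\begin{proof}
First consider one continuous map $\psi:I^s\to\R^d$. By (D1), its image has a finite cover by open sets of diameter at most $\eta$, with multiplicity at most $d+1\le s$. The components of their preimages are open and path connected, and they cover $I^s$ with multiplicity at most $s$. Apply (D2) to a finite subcover. This gives $l\in[s]$ and a path $\gamma:I\to I^s$ such that $\gamma_l(\pm1)=\pm1$ and $\psi\circ\gamma$ has oscillation at most $\eta$.

Now apply (D1) to a cover of $T$ by sets so small that every $\psi_j(u,\cdot)$ has oscillation at most $\eta$ on each of them. For $W\in\mathcal U_j$, choose $\tau_W\in W$, and let $l,\gamma$ be the index and path just constructed for $\psi_j(\cdot,\tau_W)$. For $\tau\in W$, put
\[
u_j(v,\tau):=\kappa_j(\tau)\,\gamma\big(\lambda_j(\tau)(v+1)-1\big),\qquad
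u'_j(\tau):=2\lambda_j(\tau)e_l-(1,\dots,1).
\]
For $\tau\notin\bigcup\mathcal U_j$, put $u_j=0$ and $u'_j=-(1,\dots,1)$. These maps are continuous, because the members of $\mathcal U_j$ are disjoint and their union contains the supports of the cutoffs.

If $\lambda_j(\tau)=0$, then $u_j$ does not depend on $v$. Otherwise $\kappa_j(\tau)=1$, so $u_j$ stays on the path, and comparison with $\tau_W$ gives the bound $3\eta$.

At $v=-1$, whenever a coordinate of $u'_j$ exceeds $-1$, the same coordinate of $u_j$ is $\gamma_l(-1)=-1$. Hence $g=-1$. At $v=1$, choose $j$ with $\lambda_j(\tau)=1$. Then $u_{j,l}=u'_{j,l}=1$, so $g=1$.
\end{proof}

The second lemma concerns $K$ parties, of which the $k$-th cannot see row $k$ of a matrix. It says that they cannot detect a column of ones by continuous messages of low dimension. We use cubes of inputs as in \cite{BNS}, equalize values on a cube through their Fourier coefficients as in \cite{Guth}, and find a zero by the cohomological method of \cite{FH}.

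\begin{lem}\label{lem:disj}
Let $K\ge2$, $r=Kd$ and $J=(K-1)r2^K+1$, and let $T\subset\R^r$ be a compact cube centered at $0$. Let
\[
\Lambda=(\Lambda_1,\dots,\Lambda_K):I^{K\times J}\times T\to\operatorname{int}T
\]
be continuous, where $\Lambda_k(v,\tau)\in\R^d$ does not depend on row $k$ of $v$. Then there are $\tau\in T$ and matrices $v^+,v^-$ with $\Lambda(v^\pm,\tau)=\tau$, such that some column of $v^+$ consists of ones and every column of $v^-$ contains $-1$.
\end{lem}

\begin{proof}
Let $\Omega=\{\pm1\}^K$, and let $\Omega_+$ be the subgroup on which the product of the coordinates is $1$. Put $D=r2^K$ and $E=(S^D)^{K-1}$. An element $h\in\Omega_+$ acts on $E$ by multiplying the $k$-th factor by $h_k$. The action is free, and its quotient $P=(\R\mathrm P^D)^{K-1}$ has dimension $J-1$.

\head{Step 1: A family of cubes.}
Apply (D1) to the evenly covered open subsets of $P$. Index the resulting families and cutoffs by $c\in[J]$, and regard $\lambda_c$ as an invariant function on $E$. The covering is trivial over $\bigcup\mathcal U_c$. On the preimage of this set there is therefore a locally constant map $\iota^c$ into $\Omega_+$ with $\iota^c(hy)=h\,\iota^c(y)$. For $y\in E$ and $\omega\in\Omega$, define
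\[
v_{kc}(y,\omega):=2\lambda_c(y)\,\mathbf 1\{\omega_k=\iota^c_k(y)\}-1,
\]
with the value $-1$ where $\iota^c$ is undefined. This matrix is continuous in $y$, its row $k$ depends on $\omega$ only through $\omega_k$, and $v(hy,\omega)=v(y,h\omega)$.

Fix $y$. If $\lambda_c(y)=1$ and $\omega=\iota^c(y)$, then column $c$ consists of ones. If $\omega\notin\Omega_+$, then $\omega$ differs from every $\iota^c(y)$, so every column contains $-1$. It thus suffices to find $(y,\tau)$ with $\Lambda(v(y,\omega),\tau)=\tau$ for all $\omega\in\Omega$.

\head{Step 2: Fourier coefficients.}
For $U\subset[K]$, put $\chi_U(\omega)=\prod_{k\in U}\omega_k$ and
\[
\widehat\Lambda_U(y,\tau):=2^{-K}\sum_{\omega\in\Omega}\chi_U(\omega)\,\Lambda(v(y,\omega),\tau).
\]
Then $\widehat\Lambda_U(hy,\tau)=\chi_U(h)\widehat\Lambda_U(y,\tau)$. Since $\Lambda_k(v(y,\omega),\tau)$ does not depend on $\omega_k$, we have $\widehat\Lambda_{[K]}\equiv0$. By Fourier inversion, it remains to solve
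\begin{equation}\label{eqn:zero}
\widehat\Lambda_\emptyset(y,\tau)=\tau,\qquad\widehat\Lambda_U(y,\tau)=0\quad\text{for }U\ne\emptyset,[K].
\end{equation}
For $U\ne\emptyset,[K]$, the character $\chi_U$ is nontrivial on $\Omega_+$: flip one coordinate in $U$ and one outside $U$.

\head{Step 3: Existence of a solution.}
We use cohomology with coefficients in $\mathbb F_2$, so that
\[
H^*(P)=\mathbb F_2[w_1,\dots,w_{K-1}]/(w_1^{D+1},\dots,w_{K-1}^{D+1}).
\]
Let $Z=P\times T$ and $Z_0=P\times\partial T$. The second part of \eqref{eqn:zero} consists of $L=r(2^K-2)$ scalar equations. The left side of the $l$-th one is a section of the real line bundle on $Z$ defined by a nontrivial character. The first Stiefel--Whitney class $\ell_l$ of this bundle is a nonzero linear form in the $w_k$. Since $L\le D$, the product $\ell_1\cdots\ell_L$ is nonzero in $H^*(P)$. On the open set $O_l$ where the section is nonzero the bundle is trivial, so $\ell_l$ lifts to $H^1(Z,O_l)$.

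The invariant map $\tau-\widehat\Lambda_\emptyset$ descends to $Z$, and it is nonzero on an open set $O_0\supset Z_0$, the complement of its zero set. Let $\xi\in H^r(Z,O_0)$ be the pullback under this map of the generator of $H^r(\R^r,\R^r\setminus\{0\})$. The homotopy $\tau-t\widehat\Lambda_\emptyset$, $t\in[0,1]$, has no zero on $Z_0$, because $t\widehat\Lambda_\emptyset\in\operatorname{int}T$. Hence $\xi$ restricts to $1\times\xi_T\in H^r(Z,Z_0)$, where $\xi_T$ generates $H^r(T,\partial T)$.

Suppose that \eqref{eqn:zero} has no solution. Then $O_0,\dots,O_L$ cover $Z$, so the cup product of $\xi$ with the lifts of all the $\ell_l$ lies in $H^{L+r}(Z,Z)=0$. Its image in $H^{L+r}(Z,Z_0)$ is $(\ell_1\cdots\ell_L)\times\xi_T$, which is nonzero by the K\"unneth formula. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $s=n+m$, and take $r$ and $J$ from Lemma~\ref{lem:disj}.

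\head{Step 1: The game.}
For each $(k,c)\in[K]\times[J]$, give the root $i$ a block of $2(r+1)$ children. Attach $m$ leaves to each child. Since $J\le K^2d2^K$ and $2(r+1)\le3Kd$, the tree has at most $7md^2K^42^K$ vertices.

The best response of a leaf is $0$. The best response of a child $q$ is the vector formed by the first state coordinates of its $m$ leaves. Write $u_q=(x^q,a^q)\in I^s$, and let $g_{kc}(u)$ be the function $g$ applied to the vectors $u_q$ of block $(k,c)$. The best response of the root is $\rho f(u)e_1$, where
\[
f(u):=\max_{c\in[J]}\ \min_{k\in[K]}\ g_{kc}(u).
\]
This function takes values in $I$ and is $1$-Lipschitz in the maximum norm, so Assumption~\ref{assu:game} holds.

Set the state of the root and all unused state coordinates to zero. The remaining states are parameterized by the equilibrium values of the $u_q$, which range freely over $I^s$, and $\NE_i=\rho f(u)e_1$.

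\head{Step 2: The transcript.}
Fix a local scheme $\phi$. Define its transcript $\tau\in\R^r$ by $\tau_k=z_i^{(k+1)}$ for $k<K$, and let $\tau_K$ be the first output coordinate, padded to $\R^d$. The state $z_i^{(1)}$ is constant, and different branches communicate only through the root. Hence there are continuous maps $\psi_{q,k}$ and $\Theta_k$, defined for all values of $\tau$, with
\[
z_q^{(k)}=\psi_{q,k}(u_q,\tau),\qquad \tau_k=\Theta_k\big((z_q^{(k)})_q,\tau\big),\qquad k\in[K].
\]
Here $q$ ranges over the children, and both maps depend on $\tau$ only through $\tau_1,\dots,\tau_{k-1}$.

Let $C_0$ bound all transcripts. Truncate the coordinates of $\Theta_k$ to $[-C_0,C_0]$, which changes no transcript, and put $T=[-C_0-1,C_0+1]^r$. Define
\[
\Gamma_k(u,\tau):=\Theta_k\big((\psi_{q,k}(u_q,\tau))_q,\tau\big).
\]
By induction on $k$, the transcript of $u$ is the unique solution of $\Gamma(u,\tau)=\tau$.

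\head{Step 3: Two inputs with the same transcript.}
Fix $\eta>0$. Apply Lemma~\ref{lem:hide} to each block $(k,c)$, using the maps $\psi_{q,k}$ of its first $r+1$ children, and call the scalar variable $v_{kc}$. Together these give a continuous input $u(v,\tau)$, defined for $v\in I^{K\times J}$ and $\tau\in T$. Let $v^{[k]}$ be $v$ with row $k$ replaced by zeros, and set
\[
\Lambda_k(v,\tau):=\Gamma_k\big(u(v^{[k]},\tau),\tau\big).
\]
Replacing $v$ by $v^{[k]}$ changes the arguments of $\Theta_k$ by at most $3\eta$. These arguments lie in a compact set independent of $\eta$. Therefore $\Lambda(v,\tau)-\Gamma(u(v,\tau),\tau)\to0$ uniformly as $\eta\to0$.

Lemma~\ref{lem:disj} provides $\tau$ and $v^\pm$. The inputs $u^\pm=u(v^\pm,\tau)$ satisfy $f(u^\pm)=\pm1$ and $\Gamma(u^\pm,\tau)=\tau+o(1)$. Let $\eta\to0$ along a sequence on which $(u^+,u^-,\tau)$ converges. In the limit, $f(u^\pm)=\pm1$ and $\Gamma(u^\pm,\tau)=\tau$. Thus $\phi$ has the same first coordinate at two states where $\NE_i=\pm\rho e_1$. The error at one of them is at least $\rho$.

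\head{Step 4: Exactly shallow best responses.}
Mollify $f$, multiply it by a constant slightly below $1$, and approximate the result in $C^1$ on the cube by a polynomial. A polynomial is a finite sum of univariate polynomials of linear forms. Replace these by fine piecewise linear interpolants, which approximate both values and derivatives. For any $\eps>0$, this yields a finite combination $\tilde f$ of ReLU neurons that, on the cube, is $1$-Lipschitz, takes values in $I$, and is within $\eps$ of $f$.

The other best responses are linear, so the game with $\tilde f$ in place of $f$ is $(M_0,0)$-shallow for some $M_0$. The two states from Step~3 give an error of at least $\rho(1-\eps)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:prop}

\begin{proof}
Let $h(s,t)=\max\{\min(s,t),\min(-s,-t)\}$. This function is $1$-Lipschitz, positively homogeneous, and equal to $st$ on $\{\pm1\}^2$. Let $\zeta:I\to I^m$ be a path through all corners of the cube.

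Consider the path graph $\{-L,\dots,L\}$ with $i=0$ and $A_{\pm L}=0$. If $L=1$, put $A_0=h(x_1^1,x_1^{-1})\zeta(x_1^0)$. If $L\ge2$, put
\[
A_{\pm(L-1)}=x_1^{\pm L}e_1,\qquad A_{\pm j}=\rho\,a^{\pm(j+1)}\quad(1\le j\le L-2),\qquad A_0=\rho\,h(a_1^1,a_1^{-1})\,\zeta(x_1^0).
\]
In both cases Assumption~\ref{assu:game} holds and $\NE_0=\rho^{L-1}h(x_1^L,x_1^{-L})\zeta(x_1^0)$.

For each corner $\nu$ of $I^m$, fix $x_1^0$ with $\zeta(x_1^0)=\nu$. Consider the four states with this value of $x_1^0$, with $x_1^{\pm L}\in\{\pm1\}$, and with all other coordinates zero. Let $\partial_\nu F$ be the average of $x_1^Lx_1^{-L}F(x)$ over these states. Then $\partial_\nu\NE_0=\rho^{L-1}\nu$, and $\partial_\nu$ annihilates every function that is independent of one of the two endpoints.

(i) Take $L=K$. None of $z^{(K)}_{-1},z^{(K)}_0,z^{(K)}_1$ depends on both endpoints. So $\partial_\nu\phi=0$, and the mean error is at least $\rho^{K-1}$.

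(ii) Take $L=K-1$. Only $z_0^{(K)}$ can depend on both endpoints, so $\partial_\nu\phi$ lies in the range of $W_{\mathrm{out},0}$. Since $d<m$, some $\lambda$ with $\sum_l|\lambda_l|=1$ annihilates this range. Choose $\nu$ with $\lambda\cdot\nu=1$. Then $\lambda\cdot\partial_\nu(\NE_0-\phi)=\rho^{K-2}$, which gives the claim.

(iii) On a single edge, let $A_i=n^{-1}|x^i|^2e_1$, and let the other best response be $0$. Some Euclidean unit vector $\xi$ lies in the kernel of $W_{\mathrm{in},i}$. As a function of $x^i$, the first coordinate $F$ of $\NE_i-\phi$ satisfies
\[
F(x^i+\xi/2)+F(x^i-\xi/2)-2F(x^i)=\frac1{2n},\qquad|x^i|\le\tfrac12.
\]
Integration against the uniform distribution $\mu$ gives $\|F\|_{L^1(\mu)}\ge\mu(|x^i|\le\frac12)/(8n)=:c_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

We use Kolmogorov's superposition theorem \cite{Kol} in the following form \cite[Chapter~11]{Lorentz}. For $V\ge2$ there are continuous strictly increasing functions $\psi_{jl}$ on $[0,1]$ such that every continuous function on $[0,1]^V$ can be written as
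\begin{equation}\label{eqn:kol}
F(t)=\sum_{j=1}^{2V+1}\Phi_j\Big(\sum_{l=1}^V\psi_{jl}(t_l)\Big)
\end{equation}
with continuous $\Phi_j$ on $\R$. The inner functions do not depend on $F$, so $F$ and $\Phi_j$ may be vector valued. We compute each inner sum reversibly and then undo the computation, following the principle of \cite{Bennett}.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
(i) Put $B=B_R(i)$ and $V=n|B|\ge2$. After rescaling and extending the target, we may assume that it has the form \eqref{eqn:kol} with $t=x^B$. Extend each $\psi_{jl}$ to a homeomorphism of $\R$.

We store $x^p$ at each $p\in B$, and reserve $m$ coordinates as an accumulator with initial value zero. If $B\ne[N]$, place the accumulator at a vertex at distance $R+1$ from $i$, and let $o\in B$ be a neighbor of that vertex. Otherwise $d\ge n+m$, so we place it in the last $m$ coordinates of $i$ and put $o=i$. The graph induced on $B$ has a spanning tree rooted at $o$ of height at most $2R$. For each $j$, perform the following layers.
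\begin{enumerate}[(a)]
\item In one layer, each $p\in B$ replaces its first coordinate by the sum of the $n$ terms $\psi_{jl}(t_l)$ that belong to it. This is a homeomorphism of its state.
\item In at most $2R$ layers, proceeding from the bottom of the tree, each vertex adds the first coordinates of its children to its own. Now $o$ holds the $j$-th inner sum.
\item In one layer, $\Phi_j$ of this sum is added to the accumulator.
\item The layers in (b) and (a) are inverted in reverse order. Each inverse is again a local update.
\end{enumerate}
At most $R+1$ further layers carry the accumulator to $i$. This local scheme computes $F$ exactly, and its depth is at most $(2V+1)(4R+3)+R+2\le20VR$. Add identity layers and apply Lemma~\ref{lem:scheme}.

(ii) Let $R$ be the largest integer with $20n\Delta^{2R+1}\le K$ and $\Delta^{R+1}\le N$. If $R\ge1$, then $|B_R(i)|<\Delta^{R+1}$ and $R\le\Delta^R$, so part (i) applies to $\varphi_i^{(R)}$. If $R\le0$, use the zero network. In both cases the best error is at most $\rho^R\max\|\NE\|$. By maximality of $R$,
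\[
\rho^R=\Delta^{-\gamma R}\le\max\big\{(20n\Delta^3/K)^{\gamma/2},\ (\Delta^2/N)^\gamma\big\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:channel}}\label{app:channel}

\begin{proof}
We call the coordinates of the hidden states \emph{registers}. The network first frees some registers by packing rounded states into others, and then runs the best-response iteration. Constants in $O(\cdot)$ depend only on $n,m,\Delta$.

\head{Step 1: Instructions and clusters.}
Register values are bounded on $\X^N$, and $t=\sigma(t+c)-c$ on a bounded set when $c$ is large. So one channel can compute any local affine update, and in particular can keep or swap registers. Two channels can execute the \emph{instruction}
\begin{equation}\label{eqn:instr}
y\leftarrow\ell(y,y')+\beta\,\sigma(\ell'(y,y')),
\end{equation}
where $\ell,\ell'$ are affine and $y,y'$ are registers at equal or adjacent vertices. Within a connected set of $O(1)$ vertices, swaps bring any two registers together and return them. An instruction on any two of its registers thus costs $O(1)$ layers.

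Take a maximal family of disjoint connected sets of five vertices. Each remaining component has at most four vertices, and we attach it to an adjacent set of the family. This partitions $G$ into connected \emph{clusters} of between $5$ and $5+20\Delta$ vertices. Color the clusters with $O(1)$ colors, so that clusters of the same color are at distance at least three in the quotient graph. The colors take turns. During its turn, a cluster can use its own registers and those of adjacent clusters without conflict.

\head{Step 2: Stacks.}
Let $\mathsf h(t)=\mathbf 1\{t\ge\frac12\}$. We describe a fixed program that uses instructions and additions of a multiple of $\mathsf h(y')$ to another register $y$. The network $\phi_j$ runs this program with $\mathsf h$ replaced by
\[
\mathsf h_j(t)=j\,\sigma\big(t-\tfrac12+\tfrac1j\big)-j\,\sigma\big(t-\tfrac12\big),
\]
so that each such addition takes two instructions. For every $t$ we have $\mathsf h_j(t)=\mathsf h(t)$ when $j$ is large. For fixed $x$ the program evaluates $\mathsf h$ finitely often, so $\phi_j$ reproduces its run exactly for $j\ge j_0(x)$.

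We use a variant of the Cantor-set stacks of \cite{SS}. For registers $S,y$ with values in $[0,1]$, define
\[
\mathrm{push}(S,y):\ S\leftarrow\tfrac13\,|S-3\mathsf h(y)|,\qquad
\mathrm{pop}(S):\ S\leftarrow3S-6\,\sigma\big(S-\tfrac12\big).
\]
Each takes $O(1)$ instructions. A push maps $S$ to $S/3$ or $1-S/3$. Afterwards $\mathsf h(S)$ is the pushed bit, and a pop restores the previous value of $S$, whatever real number in $[0,1]$ it was.

To \emph{write} $y$ on $S$, repeat $b$ times the operations $\mathrm{push}(S,y)$ and $y\leftarrow2y-\mathsf h(S)$. This stores $b$ binary digits of the original value $y$. The number $[y]$ that they represent satisfies $|y-[y]|\le2^{-b}$ and $[[y]]=[y]$.

\head{Step 3: Loading.}
The input layer stores $x^p$ at $p$. In each cluster choose two registers $S$ and $y$. Write $S$ on $y$, and set $S\leftarrow0$. Then repeat $b$ times the operations $\mathrm{push}(S,y)$ and $\mathrm{pop}(y)$. This moves the digits to $S$ and restores $y$. Now write every register of the cluster other than $S$ on $S$.

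After $O(b)$ layers, the rounded states of the cluster occupy known positions among the top $O(b)$ bits of $S$. All its other registers are free, and there are at least four of them.

\head{Step 4: Iteration.}
To add a linear combination of stored numbers to a free register $t$, copy each relevant stack to a free register $y$. Then alternate $t\leftarrow t+c\,\mathsf h(y)$ and $\mathrm{pop}(y)$, with the appropriate constant $c$ for each bit.

In this way the argument of one neuron of the shallow approximation $\widetilde A_p$ is computed in $O(b)$ instructions. Sum the $M_0$ neurons of a coordinate of $\widetilde A_p$ in a third free register, clip the sum to $[0,1]$, and write it on $S$. Do this for all players and coordinates in the cluster. Then read the rounded states and write them again.

Each round adds $O(b)$ bits to each stack. The data of the preceding round therefore stay at known positions among the top $O(b)$ bits, even in clusters that have already had their turn. So a round costs $O(M_0b)$ layers, and the rounds compute
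\[
a_0=0,\qquad a_{k+1}=\big[\operatorname{clip}\widetilde A([x],a_k)\big].
\]
Clipping does not increase the distance to a point of $\A^N$, so
\[
\|a_{k+1}-\NE(x)\|\le2^{-b}+\delta+\varpi(2^{-b})+\rho\,\|a_k-\NE(x)\|.
\]
After $R$ rounds, read $a_R^i$ into $m$ free registers, clip them, and swap them to $i$. There is room for this because a cluster has at least $5d\ge m+4$ registers. The last clipping makes every $\phi_j$ take values in $\A$. Padding with identity layers proves \eqref{eqn:channel}.

\head{Step 5: One channel.}
Given a spare register $w$, one channel executes \eqref{eqn:instr} by
\[
w\leftarrow y,\qquad w\leftarrow\sigma(\ell'(w,y')),\qquad y\leftarrow\ell(y,y'),\qquad y\leftarrow y+\beta w.
\]
Step~4 leaves a spare register in every cluster, so only the loading needs attention.

Since $a_R^i$ depends only on $x^{B_R(i)}$, the input layer may replace all other states by zero. A cluster containing a vertex outside $B_R(i)$ uses a register of that vertex as its spare. This register is known to be zero and need not be written. If $B_R(i)\ne[N]$, every cluster is within distance $2R+1$ of such a cluster. Load the clusters in order of this distance, each borrowing a free register from an adjacent cluster that is already loaded. This takes $O(Rb)$ layers and completes the proof.
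\end{proof}

\end{document}
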